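\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}

\title{A Note on Nonextant Data Points: Data Loss in the Hayashi--Yoshida Estimator from a Single Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some observations cancel out of the Hayashi--Yoshida estimator. Georgiadis characterized these \emph{nonextant data points}. He also showed, ignoring border effects, that under independent Poisson sampling with rates $a$ and $b$ their average proportion is $(a^3+b^3)/(a+b)^3$, with least value $25\%$ at $a=b$.

We derive these results from one identity for a coefficient of the estimator. The proof needs no telescoping, induction or list of boundary configurations. It also gives the exact expected loss for a given number of observations, so border effects need not be ignored.
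\end{abstract}

\section{Introduction}

The estimator of Hayashi and Yoshida~\cite{HY} measures the covariation of two processes observed at different times. It multiplies each increment of the first process by each increment of the second that overlaps it in time, and adds the products.

Every observation is fed into this sum, but some leave no trace in its value. Bibinger~\cite{B08,B11}, building on an aggregation procedure of Palandri, used telescoping to rewrite the sum in terms of next and previous ticks. Chakrabarti and Sen~\cite[Section~2.2.1]{CS} showed by example that some observations are discarded. Georgiadis~\cite{G} named such observations \emph{nonextant} and obtained
\begin{itemize}
\item a necessary and sufficient condition for a point to be nonextant \cite[Theorem~9]{G};
\item the average proportion of nonextant points under Poisson sampling, and its minimum $1/4$ at equal rates \cite[Theorem~10, Corollary~11, Theorem~12]{G}.
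\end{itemize}

The treatment in~\cite{G}, the only one we know, is elementary but consists of several separate arguments. It describes the cancellation three times: by telescoping, by containment of intervals, and by patterns in a word in the letters $A$ and $B$. The second and penultimate points need a test of their own. Overlaps are counted by induction up to a boundary error, and the average is computed with border effects ignored.

Two observations simplify this. First, the overlap indicator is a difference of two step functions. One subtraction then gives the coefficient of a price, equation~\eqref{eq:coef} below, and this settles necessity and sufficiency together. Second, if the first and last point of each input are left out of the word, the boundary configurations obey the same rule as the rest:
\begin{center}
\emph{a point is nonextant exactly when its letter agrees with all its neighbours.}
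\end{center}
The expected loss follows by linearity of expectation.

The labelling by $A$ and $B$ and the counting of constant triples are taken from~\cite{G}. So is the idea of comparing the overlaps of two adjacent intervals, which~\eqref{eq:coef} carries out in closed form. The only outside result we use is the colouring theorem for Poisson processes, on which \cite{G} also relies implicitly.

\subsection{Structure of paper}

Sections~\ref{sec:def}--\ref{sec:overlaps} fix the notation and the sampling model, and give an example. Section~\ref{sec:main} proves the characterization and then the formula for the average loss. The appendix, which the main proof does not use, removes the boundary assumption made in~\cite{G}.

\section{Definitions, example and proofs}

\subsection{The estimator}\label{sec:def}

The inputs are observation times $\Pi^{(1)}=(s_0<\dots<s_M)$ and $\Pi^{(2)}=(t_0<\dots<t_N)$, where $M,N\ge1$. The price $X_i$ is observed at $s_i$, and $Y_j$ at $t_j$. Put $I_i=(s_{i-1},s_i]$, $J_j=(t_{j-1},t_j]$, $\Delta X_i=X_i-X_{i-1}$ and $\Delta Y_j=Y_j-Y_{j-1}$. The estimator is
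\[
H=\sum_{i=1}^{M}\sum_{j=1}^{N}w_{i,j}\,\Delta X_i\,\Delta Y_j,
\qquad w_{i,j}=\one{I_i\cap J_j\neq\emptyset}.
\]
With the times fixed, a point is \emph{nonextant} if $H$, as a function of all the prices, does not depend on the price at that point.

As in \cite[Section~2.4]{G}, we assume that $I_1$ meets $J_1$ and that $I_M$ meets $J_N$. We call such inputs \emph{aligned}. The points $s_0,t_0,s_M,t_N$ are \emph{outer}, and the remaining $K=M+N-2$ points are \emph{inner}. By alignment,
\begin{equation}\label{eq:inner}
\max(s_0,t_0)<u<\min(s_M,t_N)\qquad\text{for every inner point }u.
\end{equation}
When the inner points are distinct, list them in increasing order, writing $A$ for those of $\Pi^{(1)}$ and $B$ for those of $\Pi^{(2)}$. These $K$ letters form the \emph{inner word}.

\subsection{Concrete example}

The example in~\cite{G} has $\Pi^{(1)}=(2,3,4,5,7,8,11.5)$ and $\Pi^{(2)}=(1,6,9,10,11,12)$. Its inner points are $3,4,\dots,11$, and its inner word is
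\[
\underline{A}\,\underline{A}\,A\,B\,A\,A\,B\,\underline{B}\,\underline{B}.
\]
The underlined letters are those that agree with all their neighbours. They stand for the times $3$, $4$, $10$ and $11$, which are the four nonextant points found in~\cite{G} by expanding the sum.

\subsection{The $(a,b)$-asynchronous adversary}

The adversary draws $\Pi^{(1)}$ and $\Pi^{(2)}$ from independent Poisson processes on $(0,T]$ with rates $a,b>0$, and ensures that they are aligned. We take this to mean conditioning on alignment. Other conventions give the same limits; see Remark~\ref{rem:exact} and the appendix. Put
\[
p=\frac{a}{a+b},\qquad q=\frac{b}{a+b}.
\]

Label the points of a Poisson process of rate $a+b$ independently, $A$ with probability $p$ and $B$ with probability $q$. The colouring theorem \cite[Section~5.1]{K} says that the two classes are independent Poisson processes of rates $a$ and $b$, so we may generate the inputs in this way. They are aligned exactly when there are at least four points, the first two labels differ, and the last two labels differ. Given any number $n\ge4$ of points, this event has probability $(2pq)^2$ and involves no other label. Hence, for the adversary:
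\begin{itemize}
\item[(P1)] given $K$, the letters of the inner word are independent, each being $A$ with probability~$p$;
\item[(P2)] $K\to\infty$ in probability as $T\to\infty$, because $K+4$ is a Poisson variable of mean $(a+b)T$ conditioned to be at least $4$.
\end{itemize}

\subsection{Overlaps}\label{sec:overlaps}

The nonempty sets $I_i\cap J_j$ are the pieces into which the inner points cut the interval $(\max(s_0,t_0),\min(s_M,t_N)]$. So $K$ distinct inner points give $K+1$ overlaps. In~\cite{G} the loss is measured both per data point and per overlap. To cover both, we let $D$ denote either $K+4$ or $K+1$.

\subsection{Nonextant data points, average data point loss}\label{sec:main}

\begin{thm}\label{thm:char}
For aligned inputs, no outer point is nonextant. An inner point $t_j$ is nonextant if and only if $(t_{j-1},t_{j+1})$ contains no inner point of $\Pi^{(1)}$. The same holds with the two inputs exchanged.
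\end{thm}

\begin{proof}
Regard $H$ as a polynomial in $\Delta X_1,\dots,\Delta X_M,Y_0,\dots,Y_N$, which can be chosen freely. Then $t_j$ is nonextant exactly when the coefficient of $\Delta X_i\,Y_j$ vanishes for every~$i$. The coefficients of $\Delta X_1\,Y_0$ and $\Delta X_M\,Y_N$ are $-1$ and $1$, which settles $t_0$ and $t_N$.

The interval $I_i$ meets $J_j$ exactly when it starts before $t_j$ and has not ended by $t_{j-1}$. Thus $w_{i,j}=\one{s_{i-1}<t_j}-\one{s_i\le t_{j-1}}$, and for $0<j<N$ the coefficient of $\Delta X_i\,Y_j$ is
\begin{equation}\label{eq:coef}
w_{i,j}-w_{i,j+1}=\one{t_{j-1}<s_i\le t_j}-\one{t_j\le s_{i-1}<t_{j+1}}.
\end{equation}
Since $s_{i-1}<s_i$, the two indicators are never both $1$. So $t_j$ is nonextant if and only if
\begin{equation}\label{eq:crit}
s_1,\dots,s_M\notin(t_{j-1},t_j]
\quad\text{and}\quad
s_0,\dots,s_{M-1}\notin[t_j,t_{j+1}).
\end{equation}
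By~\eqref{eq:inner} we have $s_0<t_j<s_M$, so the conditions on $s_0$ and $s_M$ hold automatically. What remains is the stated criterion. Finally, $H$ is symmetric in the two inputs.
\end{proof}

\begin{remark}
Theorem~\ref{thm:char} allows the inputs to share observation times, and it contains both tests of~\cite{G}. Indeed, $J_j\cup J_{j+1}=(t_{j-1},t_{j+1}]$ meets the interval $I_i$ containing $t_j$, and it meets a second one exactly when an inner point of $\Pi^{(1)}$ lies in its interior. So $t_j$ is nonextant if and only if $J_j\cup J_{j+1}$ meets just one $I_i$. This is the test given there for $j=1$ and $j=N-1$. For $1<j<N-1$, the union lies in $(s_0,s_M]$ by~\eqref{eq:inner}, so the condition becomes $J_j\cup J_{j+1}\subseteq I_i$ for some $i$. This is \cite[Theorem~9]{G}.
\end{remark}

\begin{thm}\label{thm:loss}
Let the inputs come from the $(a,b)$-asynchronous adversary, and let $f_l$ be the number of nonextant points in $\Pi^{(l)}$. For $K\ge2$,
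\begin{equation}\label{eq:exact}
\E[f_1\mid K]=(K-2)p^3+2p^2,\qquad \E[f_2\mid K]=(K-2)q^3+2q^2.
\end{equation}
As $T\to\infty$, we have $\E[f_1/D]\to p^3$ and $\E[f_2/D]\to q^3$. The cumulative average loss therefore tends to
\begin{equation}\label{eq:min}
p^3+q^3=\frac14+\frac34\left(\frac{a-b}{a+b}\right)^{2},
\end{equation}
which is at least $1/4$, with equality if and only if $a=b$.
\end{thm}

\begin{proof}
Let $t_j$ be inner. By~\eqref{eq:inner}, the interval $(t_{j-1},t_{j+1})$ reaches on each side to the nearest $B$ of the inner word, or past the end of the word if there is none. So Theorem~\ref{thm:char} says that a $B$ is nonextant exactly when no $A$ is adjacent to it. By (P1), each of the $K-2$ positions with two neighbours holds such a $B$ with probability $q^3$, and each of the two end positions does so with probability $q^2$. Summing, and arguing likewise for $A$, gives~\eqref{eq:exact}. The limits follow from (P2), since $0\le f_l/D\le1$. Finally, \eqref{eq:min} is the identity $4(p^3+q^3)=(p+q)^3+3(p+q)(p-q)^2$ with $p+q=1$.
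\end{proof}

\begin{remark}
The average proportion lost within $\Pi^{(1)}$ alone tends to $p^2$, as noted in~\cite{G}. This follows because $f_1/(M+1)\le1$ and, by (P1) and (P2), $(M+1)/D\to p$ in probability.
\end{remark}

\begin{remark}\label{rem:exact}
Adding the two formulas in~\eqref{eq:exact} gives
\[
\E[f_1+f_2\mid K]=\frac{K+2}{4}+\frac{3K-2}{4}\left(\frac{a-b}{a+b}\right)^{2}.
\]
So equal rates minimize the expected loss for every $K\ge2$, border effects included.

One may also align the inputs by adding the times $0$ and $T$ to both, as in \cite[Lemma~6]{G} and \cite[Section~3.2]{DY}. The inner points are then all the Poisson points. Again (P1) holds and $K\to\infty$ in probability, so Theorem~\ref{thm:loss} and its proof are unchanged.
\end{remark}

\appendix
\section*{Appendix: inputs that are not aligned}

The containment test needs alignment. For $\Pi^{(1)}=(4,5)$ and $\Pi^{(2)}=(0,1,2,3,6)$, the point $t_2=2$ is nonextant although $(1,3]\not\subseteq(4,5]$. Criterion~\eqref{eq:crit}, however, was derived without alignment. It shows that unconditioned Poisson inputs lose the same proportion of their points.

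Suppose the $n$ points are distinct, and let $R$ count the occurrences of three consecutive $B$'s among all $n$ labels. By~\eqref{eq:crit}, the middle point of each occurrence is nonextant. Any other nonextant $t_j$ with $0<j<N$ has a point of $\Pi^{(1)}$ in $(t_{j-1},t_{j+1})$. Then~\eqref{eq:crit} forces $s_0\in(t_{j-1},t_j)$ or $s_M\in(t_j,t_{j+1})$, and each of these holds for at most one $j$. Allowing also for $t_0$ and $t_N$, we get
\[
R\le f_2\le R+4.
\]
For Poisson inputs, $\E[R\mid n]=(n-2)q^3$ when $n\ge2$. As $T\to\infty$, we have $n\to\infty$ in probability, and the event that an input has fewer than two points has probability tending to $0$. Since proportions are bounded, the expected proportion $f_2/n$ tends to $q^3$. Likewise that of $f_1/n$ tends to $p^3$.

\end{document}
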